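# Beyond the Cycle Criterion: The Human-Label Price of Weaker Designs for LLM Judge Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel of LLM judges can reduce the number of human comparisons needed to score $N$ items. In the DIAL model of Cai et al. (2026), $K$ judges have position effects and a score matrix of rank $r+1$, and the human score lies in a $d$-dimensional space determined by that matrix. The excess risk with $n_H$ human comparisons then falls from $(N-1)/(2n_H)$ to $d/(2n_H)$. This guarantee requires every judge's comparison graph to be connected and to contain a cycle with unbalanced display order. We determine the price of dropping each requirement, assuming known rank, exact calibration, and generic parameters.

Cycles are worth little. For connected graphs and abundant LLM data, the local asymptotic minimax risk is exactly $(d+\kappa)/(2n_H)$, where $\kappa\le r+1$ is given by a matroid formula. It can be zero even when no judge has such a cycle.

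Connectivity cannot be replaced by identification. Fix $r\ge1$ and $K\ge r+2$, sample human pairs uniformly, and draw the parameters uniformly from a cube. Over identifying designs whose cell probabilities are at least $1/(2KN)$, the worst mean risk has order $\{1+N/\log(n_L/n_H)\}/n_H$, where $n_L\ge4K^2n_H$ is the number of LLM comparisons. We prove matching upper and lower bounds.

## 1 Introduction

LLM judges supply pairwise comparisons cheaply, but their verdicts depend on display order and need not agree with human preferences. DIAL (Cai et al., 2026) treats both problems in one model. It separates each judge's position effect from its latent scores, learns a low-rank structure across judges, and uses human comparisons to calibrate within that structure.

Its risk and inference theory rests on a design condition imposed on every judge. The judge's comparison graph must be connected, and some cycle must have a nonzero signed sum of display orders. Common designs violate this condition. A judge that compares each item with a baseline always shown first has no cycle, and a judge assigned only some of the items has a disconnected graph.

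Cai et al. observe that the shared structure can identify judges that fail the condition. They give a necessary parameter count, and a sufficient condition in which at least $r+1$ judges still satisfy the full requirement. This leaves two questions. Which panels are identified when no judge is identified alone? And how much of the saving in human labels survives under a weaker design?

**Contributions.** Our results assume known rank and exact calibration.

(i) For connected graphs and almost every parameter, we compute the dimension of the identified set. Under a strict parameter count, this gives a necessary and sufficient condition for global identification (Theorem 1).

(ii) For the same designs, we compute the exact local minimax risk with abundant LLM data. Unresolved position effects cost at most $r+1$ human degrees of freedom, and at most one when $K\ge2r+2$ and $N\ge r+4$ (Corollary 1). A ratio $n_L/n_H$ polynomial in $N$ keeps the total number of degrees of freedom bounded, for bounded parameters and cell probabilities of order at least $1/N$ (Theorem 2).

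(iii) For $r\ge1$ and $K\ge r+2$, we construct identifying designs, with every pair shown in both orders, on which a polynomial ratio $n_L/n_H$ improves on human-only estimation by at most a factor $O(\log N)$. We also prove that, up to constants and on average over bounded parameters, no identifying design with comparable cell probabilities is worse (Theorem 3). The lower bound has a finite-sample form (Corollary 2).

## 2 Related Work

**Position Bias and Its Identification.** Order effects in paired comparisons go back to Davidson and Beaver (1977). The low-rank panel model is due to Yu et al. (2026), whose asymptotic theory assumes connectivity. Xu et al. (2026) show that a single judge cannot separate an item-level bias from item quality. Liu et al. (2026) give a Jacobian condition for local identification of a rank-one panel, together with a two-family example in which identification fails. Theorem 1 evaluates the Jacobian rank for every connected design and every rank, and adds a global statement.

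**Human Preference Calibration.** The closest risk bounds are those of Cai et al. (2026) and Wang et al. (2026). The latter obtain finite-sample minimax rates in which the cost of learning the panel is proportional to $N/n_L$. They sample judges and pairs uniformly and have no position effects. We vary the design, and find that the worst-case dependence on $n_L$ is logarithmic.

**Low-Rank Identification.** Several of our tools are borrowed. Generic Jacobian ranks are standard in matrix completion (Singer and Cucuringu, 2010; Király et al., 2015), where error propagation along chains of entries is also a known concern (Cosse and Demanet, 2021). Matroid union has been used to compute ranks of randomly scaled matrices (Naderializadeh et al., 2015). Our strict count is analogous to the Ledermann bound in factor analysis (Bekker and ten Berge, 1997). Hadamard products with projections appear in Saunderson et al. (2012), and our determinant estimate follows the argument behind Mahler's (1962) inequalities.

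## 3 Human risk under an arbitrary design

### 3.1 Model

Put $q=r+1$ and assume $1\le q\le\min\{K,N-2\}$. Let $P$ be the orthogonal projection onto the centered subspace $\mathbb H\subset\mathbb R^N$. The parameter is
$$
\theta=(A,B,b,\omega)\in\mathbb R^{K\times q}\times\mathbb R^{N\times q}\times\mathbb R^K\times\Omega .
$$
It determines the judges' scores and the human score through
$$
S=AB^\top P,\qquad s_H=S^\top\omega .
$$
Consensus calibration is the case $\Omega=\operatorname{span}(\mathbf 1_K)$, with $d=1$. Full-space calibration is the case $\Omega=\mathbb R^K$, with $d=q$. These are the two calibration models of DIAL. "Almost every" refers to Lebesgue measure in $\theta$.

In a *cell* $e=(k,i,j)$, judge $k$ sees item $i$ first and a different item $j$ second. It prefers the first with probability $\sigma(\eta_e)$, where $\sigma$ is the logistic function and
$$
\eta_e=S_{ki}-S_{kj}+b_k .
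$$
A *design* is a set of cells with probabilities $\rho_e>0$ summing to one. We observe $n_L$ independent comparisons drawn from it. (DIAL fixes the cell counts, which gives the same first-order quantities.) The design is *identifying* if, for almost every $\theta$, no other pair $(S',b')$ in the model gives the same $\eta$.

We also observe $n_H$ independent human comparisons. Each uses the pair $\{i,j\}$ with probability $\pi_{ij}$, and $i$ wins with probability $\sigma(s_{Hi}-s_{Hj})$. The support of $\pi$ is a connected graph. The excess risk of a score $s$ is
$$
\mathcal E_\theta(s)=\sum_{i<j}\pi_{ij}\operatorname{KL}\{\sigma(s_{Hi}-s_{Hj})\,\|\,\sigma(s_i-s_j)\}.
$$

### 3.2 The efficiency bound

Let $\Phi(\theta)=(\eta,s_H)$, and let $\mathcal T$ be the image of its differential at $\theta$. For $(\dot\eta,\dot s)\in\mathcal T$, define the Fisher information forms
$$
Q_L=\sum_e\rho_e\sigma'(\eta_e)\dot\eta_e^2,\qquad
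Q_H=\dot s^\top L\dot s=\sum_{i<j}\pi_{ij}\sigma'(s_{Hi}-s_{Hj})(\dot s_i-\dot s_j)^2 .
$$
For $\tau>0$, let $\operatorname{df}(\tau)$ be the sum of the eigenvalues of $Q_H$ relative to $Q_H+Q_L/\tau$ on $\mathcal T$. This is DIAL's effective dimension at weight $1/\tau$. It is nondecreasing and at most $N-1$. Its limit at zero is
$$
\operatorname{df}(0)=\dim\{\dot s:(0,\dot s)\in\mathcal T\},
$$
which is at least $d$ for almost every $\theta$.

**Proposition 1 (Efficiency bound without identification).** *Fix $N,K,r$, $\pi$, and any design. Let $n_H\to\infty$ with $n_H/n_L\to\tau\in[0,\infty)$. For almost every $\theta_0$, with $\operatorname{df}$ evaluated at $\theta_0$:*

*(i) Every estimator $\widehat s$ and every neighborhood $\mathcal U$ of $\theta_0$ satisfy*
$$
\liminf\ \sup_{\theta\in\mathcal U}\ n_H\,\mathbb E_\theta\,\mathcal E_\theta(\widehat s)\ge\operatorname{df}(\tau)/2 .
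$$

*(ii) One estimator, not depending on $\theta_0$, has $n_H\,\mathbb E_{\theta_n}\mathcal E_{\theta_n}(\widehat s)\to\operatorname{df}(\tau)/2$ along every sequence $\theta_n\to\theta_0$.*

This is classical likelihood theory once the model is shown to be smooth at almost every point. It reduces our questions to the study of $\operatorname{df}$.

## 4 Connected designs without unbalanced cycles

Throughout this section, every judge's comparison graph is connected on all $N$ items.

### 4.1 A cycle criterion for the panel

Call judge $k$ *confounded* if some $x_k\in\mathbb H$ satisfies $x_{ki}-x_{kj}=1$ in each of its cells $(k,i,j)$. This is exactly the failure of DIAL's cycle criterion. We call $x_k$ the judge's *potential*. For example, if item $i$ is a baseline always shown first, then $x_k=Pe_i$.

Let $\mathcal C$ be the set of confounded judges. Put $x_k=0$ for $k\notin\mathcal C$, and let $X$ have rows $x_k^\top$. A confounded judge reveals only $S_{k\cdot}^\top+b_kx_k$, while any other judge reveals both $S_{k\cdot}$ and $b_k$.

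For $T\subseteq\mathcal C$, write $\operatorname{rk}T=\dim\operatorname{span}\{x_k:k\in T\}$. With $h=K-q$ and $g=N-1-q$, define
$$
\begin{aligned}
\nu&=\max_{T\subseteq\mathcal C}\big\{|T|-h\min(\operatorname{rk}T,g)\big\},\\
\nu'&=\max_{T\subseteq\mathcal C}\big\{|T|-h\min(\operatorname{rk}T,g)-\min(\operatorname{rk}T,N-1-d)\big\}.
\end{aligned}
$$
The empty set is allowed. Both numbers can be computed in polynomial time by matroid partitioning.

**Theorem 1 (Identified set and exact human risk).** *For connected graphs and almost every $\theta$:*

*(i) Near the truth, the pairs $(S',b')$ with the same LLM probabilities form a manifold of dimension $\nu$.*

*(ii) If $|\mathcal C|<hg$, the set of all such pairs is an affine space of dimension $\nu$. In that case $(S,b)$ is globally identified if and only if*
$$
|T|\le(K-r-1)\operatorname{rk}T\qquad\text{for every }T\subseteq\mathcal C .
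$$

*(iii) $\operatorname{df}(0)=d+\kappa$, where $\kappa=\nu-\nu'$.*

If $|\mathcal C|>hg$, then $\nu>0$ and identification fails. On the boundary $|\mathcal C|=hg$, parts (i) and (iii) still apply.

**Corollary 1 (Price of position confounding).** *For connected graphs:*

*(i) $\kappa\le r+1$, and $\kappa=0$ if and only if $\nu=0$.*

*(ii) If $|\mathcal C|\le hg$, then $\kappa\le\lfloor K/(K-r)\rfloor$. Some design attains this bound whenever $h\ge1$ and $g\ge K$.*

*(iii) Suppose $K\ge2r+2$ and $N\ge r+4$. Then $\kappa=1$ if at least $K-r$ confounded judges have the same potential up to sign, and $\kappa=0$ otherwise.*

Consider the dimensions of DIAL's largest experiment, $(K,r,N)=(21,1,20)$, with consensus calibration. Suppose every judge compares the items with one baseline, always shown first.

If all judges share the baseline, no estimator attains the risk $1/(2n_H)$. The optimum is $2/(2n_H)$, against $19/(2n_H)$ for human data alone. If just two judges switch to a second baseline, all 21 position effects become globally identified and the optimum is $1/(2n_H)$. No judge ever sees a swapped pair.

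The proof of Theorem 1 uses only that judge $k$ reveals $S_{k\cdot}^\top+b_kx_k$ for a known $x_k$. It therefore also covers one item-level bias per judge, such as verbosity or preference for the judge's own family, when position is handled by swapping. In Corollary 1(iii), "the same up to sign" then becomes "proportional". This extends the examples of Xu et al. (2026) and Liu et al. (2026) to panels of any rank.

### 4.2 A finite LLM budget

The next bound needs no genericity and involves no singular value of $S$. Let $\alpha$ be the largest constant such that
$$
Q_L\ge\alpha\,\|\dot S+\operatorname{diag}(\dot b)X\|_F^2
$$
for all $\dot b$ and all $\dot S$ with centered rows. It measures the information available within each judge.

**Theorem 2 (Uniform bound for connected designs).** *For connected graphs, every $\theta$ with $\operatorname{rank}S=q$, and every $\tau>0$,*
$$
\operatorname{df}(\tau)\le2q+3(q+1)(N-1)\|L\|_{\rm op}\|\omega\|_2^2\,\frac{\tau}{\alpha}.
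$$
*Moreover, $\alpha\ge N^{-4}\min_e\rho_e\sigma'(\eta_e)$.*

Suppose that $K$ and $r$ are fixed, the parameters are bounded, human pairs are uniform, and all $\rho_e$ are of order at least $1/N$. Then $\operatorname{df}(\tau)\le2q+O(N^5\tau)$ for every connected design. For the baseline designs above with equal cell probabilities, $\alpha\gtrsim1/N$, and the remainder is $O(N\tau)$.

## 5 Identifying designs without connectivity

Every identifying design has $\operatorname{df}(0)=d$ almost everywhere. We now ask how slowly this limit can be approached.

In this section human pairs are uniform. The entries of $A$, $B$, and $b$ are independent and uniform on $[-1,1]$, and $\omega$ is independent and uniform on $\Omega\cap[-1,1]^K$. Expectations of $\operatorname{df}$ refer to this distribution.

**Theorem 3 (Logarithmic law).** *Fix $K$ and $r$. Constants below depend only on $K$, $r$, and the calibration choice.*

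*(i) Every identifying design with all $\rho_e\ge\beta/N$ satisfies*
$$
\mathbb E\int_0^\beta\{\operatorname{df}(\tau)-q\}_+\,\frac{d\tau}{\tau}\le CN .
$$

*(ii) Let $r\ge1$ and $K\ge r+2$. There is an almost surely positive function $\chi(A,\omega)$, not depending on $N$, with the following property. For any positive integers $\ell_1,\dots,\ell_m$ with $3\sum_j\ell_j\le N-q-1$, some identifying design shows each of its pairs in both orders, has all $\rho_e\ge1/(2KN)$, and almost surely satisfies*
$$
\operatorname{df}(\tau)\ge\tfrac12\,\#\{j:\ 4^{\ell_j}\chi\tau\ge1\}\qquad\text{for all }\tau>0 .
$$

*(iii) Let $r\ge1$, $K\ge r+2$, and $0<\tau\le1/(4K^2)$. Taking the supremum over identifying designs with all $\rho_e\ge1/(2KN)$,*
$$
\sup\ \mathbb E\operatorname{df}(\tau)\ \asymp\ 1+\frac{N}{\log(1/\tau)} .
$$

Part (i) bounds the area under the risk curve when it is plotted against $\log(n_L/n_H)$. Part (ii) shows that, up to constants, a design can spread that area in any decreasing staircase.

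The contrast with Theorem 2 is large. At $n_L/n_H=N^5$, every connected design in this class has bounded $\operatorname{df}$, while some identifying design has mean $\operatorname{df}$ of order $N/\log N$. Guaranteeing a bounded mean for all identifying designs requires $n_L/n_H\ge e^{cN}$. By Proposition 1, these limits apply to every estimator. They already hold for three judges with one disagreement direction.

The lower bound does not depend on the order of limits.

**Corollary 2 (Finite-sample lower bound).** *Let $r\ge1$ and $K\ge r+2$. For almost every $(A,\omega)$ there is $c>0$ with the following property. Let $n_L\ge2n_H\ge2N$, and put*
$$
\ell=\lceil\log_4(n_L/n_H)\rceil,\qquad m=\Big\lfloor\frac{N-q-1}{3\ell}\Big\rfloor .
$$
*Use the design of Theorem 3(ii) with $\ell_1=\dots=\ell_m=\ell$. For every $b$, every $B_0$, and every estimator, even one that knows $(A,b,\omega)$,*
$$
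\sup_{\|B-B_0\|_{\max}\le1}\ \frac1N\,\mathbb E\|\widehat s-s_H\|_2^2\ \ge\ \frac{cm}{n_H}.
$$
*For almost every $B_0$, the supremum may be restricted to parameters at which $(S,b)$ is identified.*

## 6 Discussion

The two halves of DIAL's design condition play different roles. Without unbalanced cycles, a connected panel loses at most $r+1$ human degrees of freedom, and often none. Without connectivity, a panel can identify every parameter and still lose almost all of its advantage over human data at any polynomial budget.

We assume known rank and exact calibration, although the lower bounds carry over to any larger model. We do not decide global uniqueness on the boundary $|\mathcal C|=hg$, and the construction in Theorem 3 requires $r\ge1$. The estimator in Proposition 1 solves a nonconvex problem, and we make no claim about computing it.

# Appendix

**Organization.**

| Appendix | Content |
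|---|---|
| A | The efficiency bound (Proposition 1) |
| B | Connected designs (Theorems 1 and 2, Corollary 1) |
| C | The logarithmic law (Theorem 3, Corollary 2) |

**Notation.** Write $U=\operatorname{col}(S)$, $W=\operatorname{row}(S)$, and $\mathcal V=S^\top\Omega\subseteq W$. The projections onto $U$ and $W$ are $P_U$ and $P_W$. Call $\theta$ *regular* if $\operatorname{rank}S=q$ and $\dim\mathcal V=d$, which holds almost everywhere.

The rank-$q$ matrices with centered rows form a manifold of dimension $q(K+g)$. At a regular point, $(A,B)\mapsto S$ is a submersion onto it, and the tangent directions are the $\dot S$ with centered rows satisfying
$$
(I-P_U)\dot S(I-P_W)=0. \tag{1}
$$

The eigenvalues defining $\operatorname{df}(\tau)$ lie in $[0,1]$, and at most $N-1$ are nonzero. The min–max principle gives two facts.

- **(E1)** If $Q_H\le yQ_L$ on a subspace of $\mathcal T$ of codimension at most $j$, then the $(j+1)$th largest eigenvalue is at most $y\tau/(1+y\tau)$.
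- **(E2)** If $Q_H\ge Q_L/\tau$ on a subspace of dimension $j$, then $\operatorname{df}(\tau)\ge j/2$.

## A Proof of Proposition 1

**Smoothness.** Let $Z$ be the closure of the image of the polynomial map $\Phi$, and let $R$ be the maximal rank of $d\Phi$. Then $Z$ is semialgebraic of dimension $R$. Outside a semialgebraic subset $Z_0$ of smaller dimension, it is locally a smooth $R$-dimensional manifold (Bochnak et al., 1998, Chapters 2 and 9).

The set $\Phi^{-1}(Z_0)$ is null. Otherwise, being semialgebraic, it would contain an open set. That open set would contain a point where $d\Phi$ has rank $R$, forcing $\dim Z_0\ge R$.

Take $\theta_0\notin\Phi^{-1}(Z_0)$ at which both $d\Phi$ and $d\eta$ have maximal rank. Near $\theta_0$, the map $\Phi$ is a submersion onto $Z$. So $Z$ has tangent space $\mathcal T$, and $\Phi$ has a smooth local right inverse. By the constant rank theorem, $Z$ has a chart $(\zeta_1,\zeta_2)$ in which $\eta$ is an embedding of $\zeta_1$ alone. The dimension of $\zeta_2$ is $\operatorname{df}(0)$.

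**Lower bound.** We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal model with rate $\sqrt n$ and nonsingular information $I$, it bounds the local minimax risk for a differentiable target $\psi$ from below by $\mathbb E\,l(\dot\psi G)$. Here $G\sim\mathcal N(0,I^{-1})$, and $l$ is a subconvex loss applied to $\sqrt n$ times the error.

Fix $\epsilon\in(0,1)$ and $M>0$, and let $l=\min\{(1-\epsilon)Q_H/2,\,M\}$. For $\theta$ near $\theta_0$ and large $n_H$, Taylor's theorem and convexity along rays give
$$
n_H\mathcal E_\theta(s)\ge l\big(\sqrt{n_H}\,(s-s_H)\big)\qquad\text{for all }s\in\mathbb H .
$$

For $\tau>0$, use the submodel given by the whole chart. It is a smooth multinomial model with information $Q_H+Q_L/\tau$ at rate $\sqrt{n_H}$.

For $\tau=0$, fix $\zeta_1$. The law of the LLM data is then constant, and the information for $\zeta_2$ is $Q_H$.

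In both cases $\mathbb E\,Q_H(\dot\psi G)=\operatorname{df}(\tau)$ for the target $\psi=s_H$. Letting $M\to\infty$ and $\epsilon\to0$ proves (i).

**Upper bound.** For each cell and each human pair, let $\tilde p=(\text{wins}+\frac12)/(\text{trials}+1)$ and $\tilde w=\tilde p(1-\tilde p)$. Let $(\widehat\eta,\widehat s)$ be a measurable minimizer over $Z$ of the minimum logit chi-square criterion
$$
n_L\sum_e\rho_e\tilde w_e(\operatorname{logit}\tilde p_e-\eta_e)^2+n_H\sum_{i<j}\pi_{ij}\tilde w_{ij}(\operatorname{logit}\tilde p_{ij}-s_i+s_j)^2 .
$$
A minimizer exists because $Z$ is closed and the criterion is coercive.

Along $\theta_n\to\theta_0$, Hoeffding's inequality shows that the criterion at the truth, and each $1/\tilde w$, have bounded moments of every order. By the triangle inequality, the weighted squared distance from the minimizer to the truth is at most four times the criterion at the truth. Hence $n_H\|\widehat s-s_H\|^2$ is uniformly integrable. The errors in $\zeta_1$ and $\zeta_2$ are $O_P(n_L^{-1/2})$ and $O_P(n_H^{-1/2})$, respectively.

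Rescale the two coordinates by these rates. The criterion then converges in distribution, uniformly on compact sets, to $\|G-\Gamma(a_1,a_2)\|^2$. Here $G$ is standard Gaussian, and $\Gamma$ is the injective linear map
$$
(a_1,a_2)\mapsto\big(\partial_1\eta\,a_1,\ \sqrt\tau\,\partial_1s\,a_1+\partial_2s\,a_2\big),
$$
written in the weighted coordinates that define $Q_L$ and $Q_H$.

Therefore $2n_H\mathcal E_{\theta_n}(\widehat s)$ converges in distribution to the squared norm of the human block of $\Pi G$, where $\Pi$ projects onto the image of $\Gamma$. The mean of this limit is the trace of the human block of $\Pi$.

For $\tau>0$, the image is $\{(\dot\eta/\sqrt\tau,\dot s):(\dot\eta,\dot s)\in\mathcal T\}$, so the trace is $\operatorname{df}(\tau)$. For $\tau=0$, the image is a product whose human factor has dimension $\operatorname{df}(0)$. Since $\mathcal E_\theta(s)\le\|s-s_H\|^2/4$, uniform integrability gives (ii). ∎

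## B Supporting Results for Connected Designs

### B.1 Proof of Theorem 1

**Lemma B.1.** *For $l=1,\dots,m$, let $(y_k^{(l)})_{k\in\mathcal C}$ be a family of vectors with rank function $\operatorname{rk}_l$. For any scalars $z_{kl}$, the solutions $t\in\mathbb R^{\mathcal C}$ of*
$$
\sum_kt_kz_{kl}\,y_k^{(l)}=0,\qquad l=1,\dots,m,
$$
*form a space of dimension at least $\max_T\{|T|-\sum_l\operatorname{rk}_lT\}$. Equality holds for almost every $z$.*

*Proof.* Restricting the support of $t$ to $T$ gives the inequality.

For equality, use the matroid union theorem (Schrijver, 2003, Chapter 42). It gives disjoint sets $I_l$, each independent in its own family, of total size $\min_T\{|\mathcal C\setminus T|+\sum_l\operatorname{rk}_lT\}$. At $z_{kl}=\mathbf 1\{k\in I_l\}$, the system has exactly this rank. Its rank is therefore at least this large for almost every $z$. ∎

**Parts (i) and (iii).** Let $\theta$ be regular. The equation $\dot\eta=0$ says that
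$$
(\dot S,\dot b)=(\operatorname{diag}(t)X,\,-t)
$$
for some $t$ supported on $\mathcal C$.

Let the columns of $F\in\mathbb R^{K\times h}$ span $U^\perp$. Write $\bar x_k$ for $x_k$ modulo $W$, and $\tilde x_k$ for $x_k$ modulo $\mathcal V$. By (1), the admissible $t$ form the space
$$
\mathcal N=\Big\{t:\ \sum_kt_kF_{kl}\,\bar x_k=0\ \text{ for }l=1,\dots,h\Big\}.
$$
The corresponding change in the human score is $\dot s=\sum_kt_k\omega_kx_k+S^\top\dot\omega$. Its last term ranges over $\mathcal V$. Define
$$
\mathcal N'=\Big\{t\in\mathcal N:\ \sum_kt_k\omega_k\tilde x_k=0\Big\}.
$$
With $R_0=q(K+g)+K$, we obtain
$$
\operatorname{rank}d\eta=R_0-\dim\mathcal N,\qquad
\operatorname{rank}d\Phi=R_0+d-\dim\mathcal N'.
$$
Their difference is $\operatorname{df}(0)=d+\dim\mathcal N-\dim\mathcal N'$.

On a set $T$, the $\bar x_k$ have rank at most $\min(\operatorname{rk}T,g)$, and the $\tilde x_k$ have rank at most $\min(\operatorname{rk}T,N-1-d)$. So Lemma B.1 gives $\dim\mathcal N\ge\nu$ and $\dim\mathcal N'\ge\nu'$ at every regular point. A polynomial matrix has maximal rank almost everywhere. It therefore suffices to construct one regular point at which both are equalities.

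First choose generic subspaces $\mathcal V\subseteq W\subset\mathbb H$ of dimensions $d$ and $q$. Both rank bounds are then attained for every $T$.

Next choose a generic $K\times(h+1)$ matrix $[F,\omega]$. It gives equality in both applications of Lemma B.1, has full column rank, and has all $\omega_k\ne0$. Dividing row $k$ by $\omega_k$ only rescales $t_k$, so we may assume $\omega=\mathbf 1_K$.

Let the columns of $A$ be a basis of $\operatorname{col}(F)^\perp$. Then $A^\top\mathbf 1_K\ne0$. Choose a basis $B$ of $W$ with $BA^\top\mathbf 1_K\in\mathcal V$. The regular point $(A,B,0,\mathbf 1_K)$ realizes all the chosen objects, under either calibration choice.

This proves (iii), and the constant rank theorem gives (i).

**Part (ii).** For $T\subseteq\mathcal C$, write $X_T=\operatorname{span}\{x_k:k\in T\}$. For almost every $\theta$, we have $W\cap X_T=\{0\}$ whenever $\operatorname{rk}T\le g$, and $W+X_T=\mathbb H$ whenever $\operatorname{rk}T>g$.

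A competing score matrix has the form $S'=S+\operatorname{diag}(t)X$ and rank at most $q$. Let $T\subseteq\mathcal C$ be the support of $t$.

*Case 1: $\operatorname{rk}T\le g$.* Reduce all rows modulo $X_T$. Then $S$ and $S'$ become the same matrix, which has rank $q$ because $W\cap X_T=\{0\}$. Its column space lies in both $\operatorname{col}(S)$ and $\operatorname{col}(S')$. Hence $\operatorname{col}(S')=U$.

*Case 2: $\operatorname{rk}T>g$.* We show that this occurs only for a null set of parameters. Choose a $q$-dimensional $W'\subset\mathbb H$ containing the rows of $S'$. For $k\in T$, the vector $t_kx_k$ is the difference of the $k$th rows of $S'$ and $S$. So $W+W'\supseteq W+X_T=\mathbb H$, and $\dim(W\cap W')=q-g$.

Row $k$ of $S$ lies in $W\cap(W'+\operatorname{span}x_k)$. This space has dimension at most $q-g+1$ for $k\in\mathcal C$, and $q-g$ otherwise. Each of $W$ and $W'$ ranges over a Grassmannian of dimension $qg$. All such matrices $S$ therefore lie in a semialgebraic set of dimension at most
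$$
2qg+K(q-g)+|\mathcal C|=q(K+g)-(hg-|\mathcal C|)<q(K+g).
$$
The corresponding parameters form a null set.

Thus, almost everywhere, the identified set is
$$
\big\{(S+\operatorname{diag}(t)X,\ b-t):\ t\in\mathbb R^{\mathcal C},\ \operatorname{col}(\operatorname{diag}(t)X)\subseteq U\big\}.
$$
This is an affine space, and its dimension is $\nu$ by (i). Finally, when $|\mathcal C|<hg$, the equality $\nu=0$ is equivalent to $|T|\le h\operatorname{rk}T$ for all $T$. ∎

### B.2 Proof of Corollary 1

(i) Every nonempty $T$ has rank at least one, so $\nu\le K-h=q$. For the same reason, $\nu'\le\nu-1$ whenever $\nu\ge1$. Since $0\le\nu'\le\nu$, both claims follow.

(ii) Suppose $\nu>0$, and let $T$ attain it. Since $|T|\le hg$, we have $\operatorname{rk}T<g$. Using this $T$ in the definition of $\nu'$ gives $\kappa\le\operatorname{rk}T$. Also $\kappa\le\nu$. Therefore
$$
(K-r)\kappa=(h+1)\kappa\le h\operatorname{rk}T+\nu=|T|\le K .
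$$
For sharpness, form $j=\lfloor K/(h+1)\rfloor$ groups of $h+1$ judges. Give each group its own baseline, and let the remaining judges satisfy the cycle criterion. The $j$ potentials are independent, so $\nu=j$ and $\nu'=0$.

(iii) Here $2h\ge K$ and $g\ge2$, so sets of rank at least two contribute at most zero to both maxima. Let $m$ be the largest number of confounded judges with proportional potentials. Then $\nu=(m-h)_+$ and $\nu'=(m-h-1)_+$. Thus $\kappa=\mathbf 1\{m\ge K-r\}$.

The coordinate differences of a potential are integers and include $1$. Proportional potentials therefore agree up to sign. ∎

### B.3 Proof of Theorem 2

Let $E=\dot S+\operatorname{diag}(\dot b)X$. Write $(I-P_W)x_k=c_ky_k$, where $c_k\ge0$ and $y_k$ is a unit vector, chosen arbitrarily if $c_k=0$. Let $G$ be the Gram matrix of the $y_k$, and put $a_k=c_k\dot b_k$.

By (1), and because $G$ has unit diagonal,
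$$
\|E\|_F^2\ge\|(I-P_U)\operatorname{diag}(\dot b)X(I-P_W)\|_F^2=a^\top(I-P_U\circ G)\,a ,
$$
where $\circ$ is the entrywise product.

The matrix $P_U\circ G$ is positive semidefinite with trace $q$. All but its $q$ largest eigenvalues are therefore at most $q/(q+1)$. If $a$ is orthogonal to the top $q$ eigenvectors, then $\|a\|^2\le(q+1)\|E\|_F^2$. In that case
$$
\|\dot S(I-P_W)\|_F^2\le(\|E\|_F+\|a\|)^2\le3(q+1)\|E\|_F^2 .
$$

Impose the $q$ further linear conditions $P_W\dot s=0$. Since $S^\top\dot\omega\in W$, we then have $\dot s=(I-P_W)\dot S^\top\omega$. Thus, on a subspace of $\mathcal T$ of codimension at most $2q$,
$$
Q_H\le3(q+1)\|L\|_{\rm op}\|\omega\|^2\,Q_L/\alpha .
$$
Now (E1) gives the first claim.

For the bound on $\alpha$, let $\epsilon_k^2$ be the sum of $\dot\eta_e^2$ over the cells of judge $k$. If $k\in\mathcal C$, summing along a path shows that the entries of $E_{k\cdot}$ differ by at most $\sqrt N\epsilon_k$.

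If $k\notin\mathcal C$, some cycle of length at most $N$ has a nonzero integer signed sum of orders. Summing around it gives $|\dot b_k|\le\sqrt N\epsilon_k$. Summing along a path then shows that the entries of $E_{k\cdot}=\dot S_{k\cdot}$ differ by at most $2N^{3/2}\epsilon_k$.

A centered vector with range $\Delta$ has squared norm at most $N\Delta^2/4$. So $\|E_{k\cdot}\|^2\le N^4\epsilon_k^2$ in both cases, and summing over $k$ finishes the proof. ∎

## C Supporting Results for the Logarithmic Law

On the parameter cube, all log-odds are at most $2qK+1$ in absolute value. Put $v_0=\sigma'(2qK+1)$. Uniform human sampling gives
$$
(2v_0/N)\|\dot s\|^2\le Q_H\le\|\dot s\|^2/N. \tag{2}
$$

### C.1 Proof of Theorem 3(i)

**Lemma C.1.** *If $f$ is a nonzero polynomial with integer coefficients, and its arguments are independent and uniform on $[-1,1]$, then $\mathbb E\log|f|\ge-\deg f$.*

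*Proof.* For every $z\in\mathbb C$,
$$
\tfrac12\int_{-1}^1\log|y-z|\,dy\ge\int_0^1\log y\,dy=-1 .
$$
View $f$ as a polynomial of degree $j$ in its first variable, with leading coefficient $f_1$. Factoring over $\mathbb C$ gives $\mathbb E\log|f|\ge\mathbb E\log|f_1|-j$, and $\deg f_1\le\deg f-j$. Iterating ends at a nonzero integer. ∎

Let $J$ be the Jacobian of $\eta$ in $\varphi=(A,B,b)$, and let $R\le q(N+K)+K$ be its maximal rank. Its entries are integer polynomials of degree at most one. On the cube, each row has squared norm at most $6q+1$.

Fix a regular point at which $J$ has rank $R$ and $(S,b)$ is identified. By the constant rank theorem, vectors in $\ker J$ are tangent to a level set of $\eta$, so they have $\dot S=0$. We may therefore represent every vector of $\mathcal T$ with $\dot\varphi\perp\ker J$.

Let $\varsigma_1\le\dots\le\varsigma_R$ be the nonzero singular values of $J$. In
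$$
\dot s=P\dot BA^\top\omega+PB\dot A^\top\omega+S^\top\dot\omega ,
$$
the last two terms lie in $W$. Under the $q$ conditions $P_W\dot s=0$, it follows that $\|\dot s\|^2\le qK^2\|\dot\varphi\|^2$.

Suppose also that $\dot\varphi$ is orthogonal to the right singular vectors for $\varsigma_1,\dots,\varsigma_{j-1}$. Then
$$
Q_L\ge(v_0\beta/N)\,\varsigma_j^2\,\|\dot\varphi\|^2 .
$$
By (2), $Q_H\le y_jQ_L$, where $y_j=\gamma/(\beta\varsigma_j^2)$ and $\gamma=qK^2/v_0$. Imposing all $q+R$ conditions forces $\dot s=0$. Hence (E1) gives
$$
\operatorname{df}(\tau)\le q+\sum_{j=1}^R\frac{y_j\tau}{1+y_j\tau},
$$
and so
$$
\int_0^\beta\{\operatorname{df}(\tau)-q\}_+\frac{d\tau}\tau\le\sum_{j=1}^R\log\Big(1+\frac{\gamma}{\varsigma_j^2}\Big). \tag{3}
$$

Choose an $R\times R$ submatrix whose determinant $f$ is a nonzero polynomial. Its ordered singular values satisfy $\varsigma_j'\le\varsigma_j$ and $\sum_j\varsigma_j'^2\le(6q+1)R$. By concavity of the logarithm, the right side of (3) is at most
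$$
\sum_j\log(\varsigma_j'^2+\gamma)-2\log|f|\le R\log(6q+1+\gamma)-2\log|f| .
$$
Since $\deg f\le R$, Lemma C.1 bounds the expectation by $R\{\log(6q+1+\gamma)+2\}\le CN$. ∎

### C.2 Proof of Theorem 3(ii)

**The design.** Choose a base item $o$ and $q$ reference items. Every judge compares $o$ with each reference. Judges $4,\dots,q+1$, if there are any, also compare $o$ with every other item.

For each $j$, create a chain of $3\ell_j$ new items $u_t,v_t,w_t$, for $1\le t\le\ell_j$. Set $w_0=o$ and add these comparisons:

| New item | First comparison | Second comparison |
|---|---|---|
| $u_t$ | with $o$, by judge 2 | with $w_{t-1}$, by judge 3 |
| $v_t$ | with $o$, by judge 1 | with $u_t$, by judge 3 |
| $w_t$ | with $u_t$, by judge 1 | with $v_t$, by judge 2 |

Judges 1 and 2 compare any leftover item with $o$. Show every pair in both orders, and give all cells equal probability. There are $q(K+N-q-1)$ judge–pair combinations, a number between $N$ and $KN$. Hence $1/(2KN)\le\rho_e\le1/(2N)$.

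**Identification.** Almost surely, any $q$ rows of $A$ are independent, and so are the $q$ vectors $B_{i\cdot}-B_{o\cdot}$ for reference items $i$. The two display orders determine $b$ and all compared score differences.

The reference differences form a $K\times q$ matrix of rank $q$. Every competing score matrix therefore has column space $U=\operatorname{col}(A)$. A vector in $U$ is determined by any $q$ of its coordinates.

Each remaining item is compared with earlier items by $q$ distinct judges. Induction thus determines $S_{\cdot i}-S_{\cdot o}$ for every $i$, and centering determines $S$.

**A doubling perturbation.** Let $y,y'\in U$ be the unique vectors that vanish in coordinates $4,\dots,q+1$ and satisfy
$$
y_2=0,\quad y_3=1,\qquad y'_1=0,\quad y'_3=1 .
$$
Given amplitudes $z_1,\dots,z_m$, let $Y$ be the $K\times N$ matrix whose columns in chain $j$ are
$$
Y_{\cdot u_t}=2^tz_j\,y,\qquad Y_{\cdot v_t}=2^tz_j\,y',\qquad Y_{\cdot w_t}=2^tz_j\,(y+y'),
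$$
and whose other columns are zero. All columns lie in $U$, so $\dot S=YP$ is obtained by changing $B$ alone.

Judges $4,\dots,q+1$ see no change, and the reference comparisons are untouched. The comparisons by judges 1 and 2 are unchanged because $y_1'=y_2=0$. Judge 3 sees the value $2^tz_j$ at both $u_t$ and $v_t$. For $t\ge2$, it sees the same value at $w_{t-1}$.

The only changed pair in chain $j$ is therefore $\{u_1,o\}$ for judge 3, where $|\dot\eta|=2|z_j|$. Counting its two cells and using $\sigma'\le1/4$,
$$
Q_L\le\frac1N\sum_jz_j^2. \tag{4}
$$

At the end of chain $j$, the human score changes by
$$
\dot s_{u_{\ell_j}}-\dot s_{v_{\ell_j}}=2^{\ell_j}z_j\,\omega^\top(y-y').
$$
These pairs of items are disjoint. With $\chi=v_0\{\omega^\top(y-y')\}^2$, inequality (2) gives
$$
Q_H\ge\frac\chi N\sum_j4^{\ell_j}z_j^2. \tag{5}
$$

We check that $\chi>0$ almost surely. We have $y_1\ne0$, since otherwise the nonzero vector $y$ would vanish in $q$ coordinates. So $y-y'=A\xi$ with $\xi\ne0$. The vector $\xi$ is orthogonal to rows $3,\dots,q+1$ of $A$, and these rows determine its direction $\xi_0$. Given $\omega$ and all rows of $A$ except the first, $\omega^\top A\xi_0$ is a nonconstant affine function of the first row, because $\omega_1\ne0$. It is therefore nonzero almost surely.

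Finally, restrict $z$ to the chains with $4^{\ell_j}\chi\tau\ge1$. On this subspace, (4) and (5) give $Q_H\ge Q_L/\tau$, and (E2) completes the proof. ∎

### C.3 Proof of Theorem 3(iii)

Take $\beta=1/(2K)$. Since $\operatorname{df}$ is nondecreasing, part (i) gives
$$
\mathbb E\operatorname{df}(\tau)\le q+\frac{CN}{\log(\beta/\tau)} .
$$
For $\tau\le\beta^2$, we have $\log(\beta/\tau)\ge\frac12\log(1/\tau)$. This proves the upper bound.

For the lower bound, let $\chi_0>0$ be a median of $\chi$. Take the smallest integer $\ell\ge1$ with $4^\ell\chi_0\tau\ge1$, so that $\ell\le C\log(1/\tau)$. Use $m=\lfloor(N-q-1)/(3\ell)\rfloor$ chains of length $\ell$.

Part (ii) gives $\operatorname{df}(\tau)\ge m/2$ with probability at least $1/2$. Also $\operatorname{df}(\tau)\ge d\ge1$ almost surely. Hence
$$
\mathbb E\operatorname{df}(\tau)\ge\max\{1,m/4\}\ge c\Big\{1+\frac N{\log(1/\tau)}\Big\}.\qquad∎
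$$

### C.4 Proof of Corollary 2

Constants in this proof depend only on $(A,\omega)$. Apply the perturbation of Appendix C.2 to $B_0$, with each $z_j\in\{0,z\}$, where
$$
z=c_1\,2^{-\ell}\sqrt{N/n_H}.
$$
Both $\eta$ and $s_H$ are affine in $B$, so the formulas there describe the changes exactly.

Since $n_H\ge N$, a small $c_1$ ensures $\|B-B_0\|_{\max}\le1$. The base and reference items do not move. The identification argument therefore applies to all $2^m$ parameters whenever it applies to $B_0$.

Two Bernoulli laws whose log-odds differ by $\Delta$ have divergence at most $\Delta^2/8$. Changing one $z_j$ thus gives divergence at most $n_Lz^2/(2N)\le c_1^2/2$ for the LLM sample.

It also changes $s_H$ by a vector of squared norm at most $C4^\ell z^2$. The divergence for the human sample is then at most $Cn_H4^\ell z^2/N=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation between neighboring parameters by $1/2$.

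Let $\psi_j$ be the difference of the human scores of $u_\ell$ and $v_\ell$ in chain $j$. It depends only on $z_j$, and its two values are separated by $\Delta=2^\ell z\,|\omega^\top(y-y')|$. Averaged over the $2^m$ parameters, the two-point testing bound gives $\mathbb E(\widehat\psi_j-\psi_j)^2\ge\Delta^2/16$ for each $j$.

The $m$ pairs are disjoint, so on average over these parameters,
$$
\frac1N\,\mathbb E\|\widehat s-s_H\|^2\ \ge\ \frac1{2N}\sum_j\mathbb E(\widehat\psi_j-\psi_j)^2\ \ge\ \frac{m\Delta^2}{32N}\ =\ \frac{cm}{n_H}.\qquad∎
$$
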